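# Secure Capacity Region of the Two-User MIMO Gaussian Interference Channel with Output Feedback to Within a Constant Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a two-user Gaussian interference channel in which each message must be kept secret, in the weak sense, from the unintended receiver. Each transmitter observes the past outputs of its own receiver over a feedback link that is not overheard. The feedback noise is no stronger than the channel noise, and all nodes know the channel matrices. For any numbers of antennas and *all* channel matrices, we determine the secure capacity region to within a gap proportional to the total number of antennas. For the linear deterministic model with noiseless feedback and arbitrary matrices over a finite field, we determine the region exactly. This gives a necessary and sufficient condition for the scheme without cooperative jamming to attain the secure sum capacity with feedback. In the symmetric deterministic model, jamming is needed at every interference ratio other than $0$ and $1$.

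## I. Introduction

Information-theoretic secrecy goes back to Shannon [1], and Wyner [2] showed that channel noise can take the place of a shared key. In the interference channel with confidential messages [3], each receiver is also an eavesdropper on the other user. The main tool for this channel is cooperative jamming [4]–[7], in which one transmitter sends random signals to hide the message of the other.

Chen [8] asked when jamming can be omitted. He gave conditions under which it suffices to transmit below the noise level of the unintended receiver. In the symmetric deterministic model these conditions hold up to the interference ratio $\alpha=2/3$. The secure sum generalized degrees of freedom (GDoF) of the symmetric Gaussian channel were later found for almost all gains [9]. In these works the transmitters act independently. Cooperation over a dedicated link [10] and through common randomness [11] has also been studied for symmetric channels.

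Output feedback lets the transmitters cooperate through the channel itself. Without secrecy, Suh and Tse [12] found the feedback capacity region to within two bits, and [13] extended this to multiple antennas. With secrecy there is a new difficulty: whatever transmitter 1 tells transmitter 2 passes through receiver 2, its eavesdropper. For a single user, feedback is known to supply a secret key [14], [15]. For the interference channel, [16] gives achievable secure degrees of freedom when feedback substitutes for channel knowledge. We know of no earlier characterization of the secure capacity region with output feedback, even an approximate one for a symmetric scalar channel.

In this work we determine that region for all channel matrices. The result is exact for the linear deterministic model. For the Gaussian model it holds to within a constant number of bits per antenna, provided that the feedback noise is no stronger than the channel noise. No set of gains is excluded. The region has a simple interpretation. When both users exceed the rates of the scheme without jamming, and the feedback supplies no extra key, each further secure bit uses one bit of each cross link, two bits at the intended receiver, and one bit at the other receiver.

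The converse extends the weighted bounds of [8, Lemma 1] (see also [5], [10]), whose proofs need independent inputs. We replace independence by conditional independence, as in [12], [17]. In the Gaussian model this requires splitting the channel noise. The scheme uses aligned jamming [5], jamming over a two-way link [4], broadcasting of quantized interference [18], backward decoding as in [12], and keys drawn from feedback [14]. The new step is to arrange that both transmitters observe only the *difference* of their codewords. They can then publish these observations, which lets each learn the other's data and lets both receivers cancel the jamming.

Section II gives the models and Section III the results. Sections IV and V prove the converses, Section VI proves achievability, and Section VII concludes. We write $\mathbb I$, $\mathbb H$ and $\mathrm h$ for mutual information, entropy and differential entropy, and $(x)^+=\max\{x,0\}$. The conjugate transpose of $G$ is $G^*$ and its operator norm is $\|G\|$. The matrices $[G\ G']$ and $[G;G']$ are formed by horizontal and vertical stacking. Always $k\in\{1,2\}$ and $\ell=3-k$.

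## II. System models and preliminaries

### A. Gaussian interference channel

Transmitter $k$ has $M_k$ antennas and receiver $k$ has $N_k$. At time $t$ the output and the feedback signal are

$$y_k(t)=H_{k1}x_1(t)+H_{k2}x_2(t)+z_k(t),\qquad f_k(t)=y_k(t)+z_k'(t). \tag{1}$$

The complex matrices are fixed and known to all nodes. The noises $z_k(t)\sim\mathcal{CN}(0,I)$ and $z_k'(t)\sim\mathcal{CN}(0,\sigma_k^2I)$ are all independent, and $0\le\sigma_k\le1$.

The messages $w_1,w_2$ are independent and uniform, with rates $R_1,R_2$. The input $x_k(t)$ is a function of $w_k$, local randomness and $f_k^{t-1}$. It satisfies $\frac1n\sum_t\mathbb E\|x_k(t)\|^2\le M_k$. The transmitters share no randomness in advance.

A rate pair is achievable if, as $n\to\infty$, receiver $k$ decodes $w_k$ from $y_k^n$ with vanishing error probability and

$$\mathbb I(w_k;y_\ell^n)=o(n),\qquad k=1,2. \tag{2}$$

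Thus secrecy is required from the other receiver, but not from the other transmitter. The secure capacity region $\mathcal C$ is the closure of the achievable pairs, and $C_{\rm sum}$ is its largest sum rate. Logarithms have base 2.

### B. Deterministic interference channel

Here $y_k=H_{k1}x_1+H_{k2}x_2$ and $f_k=y_k$, with arbitrary matrices over a finite field $\mathbb F$. There is no power constraint, and logarithms have base $|\mathbb F|$. The model of [8], [19] is the binary case in which each matrix is a shift that passes the top $m_{11},m_{12},m_{21}$ or $m_{22}$ bits. It is *symmetric* if $m_{11}=m_{22}=m_d>0$ and $m_{12}=m_{21}=\alpha m_d$.

### C. Channel parameters

Let $L(G)=\log\det(I+G^*G)$ in the Gaussian model and $L(G)=\operatorname{rank}G$ in the deterministic model. Put $L(G|G')=L([G;G'])-L(G')$.

Write $x=[x_1;x_2]$ and $H_k=[H_{k1}\ H_{k2}]$. Let $\Pi_k$ be the diagonal projection onto the coordinates of transmitter $k$. Then $S_k=H_\ell\Pi_k$ is the cross link leaving that transmitter. Define

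$$
\begin{gathered}
a_k=L(H_k),\qquad b_k=L(H_k|H_\ell),\qquad c_k=L(S_k),\\
p_k=L(H_{kk}|H_{\ell k}),\qquad j_k=L\big(S_k\,\big|\,[H_\ell;S_\ell]\big).
\end{gathered}\tag{3}
$$

Let $\rho_k=N_k\log(1/\sigma_k^2)\in[0,\infty]$ in the Gaussian model and $\rho_k=0$ in the deterministic model.

The following conventions let us treat both models at once. The symbol $O(\omega)$ denotes a quantity bounded in magnitude by an absolute constant times $\omega$.

*Gaussian model.* Let $\omega=M_1+M_2+N_1+N_2$. All matrices below have $O(\omega)$ rows and columns. A matrix is *negligible* if its norm is at most an absolute constant. A random vector is *small* if its mean squared norm is $O(\omega)$. Put $K(G)=(I+G^*G)^{-1/2}$ and $\Lambda(G)=(I+GG^*)^{-1/2}$. Both have norm at most 1.

*Deterministic model.* Let $\omega=1$. Both "negligible" and "small" mean zero. Noise, rounding, and conditions on norms or power are dropped, and $\mathrm h$ means $\mathbb H$. Here $K(G)$ is a square matrix whose columns span $\ker G$, and $\Lambda(G)$ is a square matrix whose kernel is the column space of $G$.

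**Lemma 1.** *In both models:*

1. $L(GK(G'))=L(G|G')$, *and $G'K(G')$ is negligible.*
2. $L(\Lambda(G')G)=L([G\ G'])-L(G')$, *and $\Lambda(G')G'$ is negligible.*
3. $L(G)\le L([G\ G'])\le L(G)+L(G')$, *and likewise for $[G;G']$.*
4. *Adding a negligible matrix changes $L$ by $O(\omega)$.*
5. *If $\beta\ge1$ and $\|V\|^2\le\beta$, then $L(GV|G'V)\le L(G|G')+O(\omega)\log\beta$.*
6. *If $\xi,z,z'$ are arbitrarily dependent, with mean squared norms at most $\Gamma$, then*
$$\mathrm h(G\xi+z\,|\,G'\xi+z')\le L(G|G')+O(\omega+\Gamma).$$
*The same bound holds for $\mathbb H$ if $G\xi+z$ has integer real and imaginary parts.*

*In the deterministic model all error terms are zero.*

The proof is in Appendix A. Part 3, and part 5 with $V=\Pi_k$, give $p_k\le b_k\le a_k$.

### D. The scheme without cooperative jamming

We use the following coding theorem ([3, Theorem 2]; see [6, Theorem 2] for continuous outputs). On a memoryless two-user interference channel, independent admissible inputs $m_1,m_2$ yield the achievable secure rates

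$$R_k=\big(\mathbb I(m_k;y_k)-\mathbb I(m_k;y_\ell|m_\ell)\big)^+. \tag{4}$$

Let $P_k=\Pi_kK(S_k)$. Then $H_\ell P_k$ is negligible and $L(H_kP_k)=p_k$. Sending a Gaussian or uniform vector through $P_k$ therefore achieves $p_k-O(\omega)$ in the Gaussian model and $p_k$ in the deterministic model. This is the matrix form of the scheme of [8]. It uses neither jamming nor feedback.

## III. Main results

Let $\mathcal R$ be the set of nonnegative pairs that satisfy, for $k=1,2$,

$$
\begin{aligned}
R_k&\le\min\{a_k,\ p_k+c_k\}, &&\text{(5a)}\\
R_1+R_2&\le a_k+p_\ell, &&\text{(5b)}\\
R_k&\le\min\{b_k,\ p_k+j_k+c_\ell\}+\rho_k, &&\text{(5c)}\\
R_1+R_2&\le p_1+p_2+c_\ell+\rho_k, &&\text{(5d)}\\
2R_k&\le a_k+p_k+j_k+\rho_k, &&\text{(5e)}\\
2R_k+R_\ell&\le a_k+p_1+p_2+\rho_k. &&\text{(5f)}
\end{aligned}
$$

The proofs use an equivalent form. With

$$\phi_k=\max\{0,\ R_k-p_k,\ R_1+R_2-p_1-p_2-\rho_\ell,\ R_\ell-p_\ell-j_\ell-\rho_\ell\}, \tag{6}$$

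the inequalities (5) say exactly that, for $k=1,2$,

$$\phi_k\le c_k,\qquad R_\ell+\phi_k\le a_\ell,\qquad R_k\le b_k+\rho_k. \tag{7}$$

### A. Results for the deterministic channel

**Theorem 1.** *For every linear deterministic interference channel with feedback as defined in Section II-B, $\mathcal C=\mathcal R$.*

*Proof.* The converse is Lemma 2 in Section IV. For achievability, group $m$ channel uses into one. This multiplies every parameter in (3) by $m$. Lemma 4 in Section VI achieves the scaled region to within an absolute constant, so the loss per original channel use is $O(1/m)$. Let $m\to\infty$. ∎

**Example 1.** Let $y_1=x_2$ and $y_2=x_1$ be scalars, so there are no direct links. The region is $2R_k+R_\ell\le1$. To achieve $(1/3,1/3)$, transmitter $k$ sends a random symbol $r_k$, then sends $w_k+r_\ell$, and finally repeats what it heard in the second slot. Receiver $k$ sees $r_\ell$, $w_\ell+r_k$ and $w_k+r_\ell$.

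The next result answers the question of [8] for channels with feedback. Define

$$g=\min\{c_1,\ c_2,\ a_1-p_1,\ a_2-p_2,\ b_1+b_2-p_1-p_2\}\ge0 .$$

**Corollary 1.** *In the setting of Theorem 1,*

$$g/2\le C_{\rm sum}-(p_1+p_2)\le g. \tag{8}$$

*Hence the scheme without jamming attains $C_{\rm sum}$ if and only if $g=0$.*

*Proof.* The upper bound follows from (5b)–(5d). For the lower bound, choose $\eta_k\in[0,b_k-p_k]$ with $\eta_1+\eta_2=g/2$. Since $2\eta_k+\eta_\ell\le g$, the pair $R_k=p_k+\eta_k$ satisfies (5). ∎

Feedback without randomization gives none of this gain (Remark 1).

**Corollary 2.** *For the symmetric deterministic channel with feedback,*

$$\frac{C_{\rm sum}}{m_d}=\begin{cases}2-4\alpha/3,&0\le\alpha<1,\\ 0,&\alpha=1,\\ 2\alpha/3,&\alpha>1.\end{cases}$$

*Proof.* By symmetry and convexity we may take $R_1=R_2$. In units of $m_d$, we have $a_k=\max\{1,\alpha\}$, $c_k=\alpha$ and $p_k=(1-\alpha)^+$. If $\alpha=1$, then $b_k=0$. Otherwise $[H_1;H_2]$ is invertible, so $b_k=a_k$, and (5f) is the tightest bound. ∎

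The scheme without jamming attains $2(1-\alpha)^+m_d$, so with feedback it is optimal only at $\alpha\in\{0,1\}$. Comparison with [8, Theorem 2] shows that feedback increases the secure sum capacity exactly when $0<\alpha<3/4$ or $\alpha>3/2$.

### B. Results for the Gaussian channel

**Theorem 2.** *There is an absolute constant $\kappa$ with the following property. Consider the channel of Section II-A, with any antenna numbers, any matrices and any $\sigma_1,\sigma_2\in[0,1]$. If $(R_1,R_2)$ lies in one of the regions $\mathcal C$ and $\mathcal R$, then*

$$\big((R_1-\kappa\omega)^+,\ (R_2-\kappa\omega)^+\big)$$

*lies in the other, where $\omega=M_1+M_2+N_1+N_2$.*

*Proof.* Combine Lemma 3 in Section V with Lemma 4 in Section VI. ∎

If $\sigma_1=\sigma_2=1$, then (8) holds to within $O(\omega)$. If $\sigma_1=\sigma_2=0$, only (5a) and (5b) remain. Their proof does not use (2), so secrecy then costs at most $O(\omega)$ bits. The next corollary describes the transition between these cases.

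**Corollary 3.** *Consider single-antenna nodes with $|H_{kk}|^2=P$, $|H_{\ell k}|^2=P^\alpha$ and $\sigma_k^2=P^{-\beta}$, where $\alpha,\beta\ge0$. Fix any phases. If $\alpha=1$, assume that the channel matrix is nonsingular. Then*

$$\lim_{P\to\infty}\frac{C_{\rm sum}}{\log P}=\max\{2-\alpha,\ \alpha\}-\frac{(\alpha-2\beta)^+}{3}.$$

*Proof.* After division by $\log P$, both $a_k$ and $b_k$ tend to $\max\{1,\alpha\}$. Likewise $c_k\to\alpha$, $p_k\to(1-\alpha)^+$ and $\rho_k\to\beta$. At $R_1=R_2$, (5b) limits the normalized sum to $\max\{2-\alpha,\alpha\}$, and (5f) limits it to $\frac23(\max\{3-2\alpha,\alpha\}+\beta)$. The other bounds follow from the first of these. ∎

The first term is the sum GDoF without secrecy [12]. Secrecy therefore costs $\alpha/3$ when the feedback noise equals the channel noise, and costs nothing exactly when $\beta\ge\alpha/2$.

## IV. Converse for the deterministic channel

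**Lemma 2.** *In the deterministic model, $\mathcal C\subseteq\mathcal R$.*

*Proof.* Let $s_k(t)=S_kx(t)$ and $s=(s_1,s_2)$. Let $W_k$ consist of $w_k$ and the local randomness of transmitter $k$. Since $y_k=H_{kk}x_k+s_\ell$, induction on $t$ shows two things. The input $x_k(t)$ is a function of $(W_k,s_\ell^{t-1})$. Also, given $W_k$, the sequences $y_k^t$ and $s_\ell^t$ determine each other.

The law of $s^t$ given $(W_1,W_2)$ is therefore a product of a function of $(W_1,s^t)$ and a function of $(W_2,s^t)$. Hence

$$W_1\text{ and }W_2\text{ are independent given }s^t. \tag{9}$$

Define $\gamma_k=\frac1n\sum_t\mathbb H(s_k(t)|s^{t-1})\ge0$. The chain rule and Lemma 1(6) give

$$
\begin{gathered}
\gamma_k\le c_k,\qquad \mathbb H(y_k^n)\le na_k,\qquad \mathbb H(y_k^n|y_\ell^n)\le nb_k,\qquad \mathbb H(y_k^n|s^n)\le np_k,\\
\mathbb H(s^n)\le n(\gamma_1+\gamma_2),\qquad \mathbb H(s^n|y_\ell^n)\le n(\gamma_\ell+j_k).
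\end{gathered}\tag{10}
$$

For the fourth bound, subtract $s_\ell(t)$ from $y_k(t)$ and condition on $s_k(t)$. For the last, bound the $t$-th term of the chain rule by $\mathbb H(s_\ell(t)|s^{t-1})+\mathbb H(s_k(t)|y_\ell(t),s_\ell(t))$.

By (9),

$$\mathbb H(y_k^n|w_k)\ge\mathbb H(y_k^n|W_k)=\sum_t\mathbb H(s_\ell(t)|s_\ell^{t-1},W_k)\ge\sum_t\mathbb H(s_\ell(t)|s^{t-1},W_k)=n\gamma_\ell .$$

Fano's inequality then gives

$$nR_k\le\mathbb H(y_k^n)-n\gamma_\ell+o(n). \tag{11}$$

Fano's inequality and (2) also give

$$nR_k\le\mathbb I(w_k;y_k^n|y_\ell^n)+o(n)\le\mathbb H(y_k^n|y_\ell^n)+n\rho_k+o(n). \tag{12}$$

Here $\rho_k=0$, and we display it for use in Section V.

Since $\mathbb H(s^n|y_1^n,y_2^n)\ge0$, we have $\mathbb H(Y)\le\mathbb H(s^n)+\mathbb H(Y|s^n)$ whenever $Y$ consists of output sequences. The same holds conditionally on $y_\ell^n$. With (10), this yields

$$
\begin{aligned}
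\mathbb H(y_k^n)&\le n(\gamma_1+\gamma_2+p_k), &&\text{(13a)}\\
\mathbb H(y_1^n,y_2^n)&\le n(\gamma_1+\gamma_2+p_1+p_2), &&\text{(13b)}\\
\mathbb H(y_k^n|y_\ell^n)&\le n(\gamma_\ell+j_k+p_k). &&\text{(13c)}
\end{aligned}
$$

We now obtain three lower bounds on $\gamma_k$, each up to $o(1)$:

- From (11) and (13a), $\gamma_k\ge R_k-p_k$.
- From (11) for user $k$, (12) for user $\ell$, and (13b), $\gamma_k\ge R_1+R_2-p_1-p_2-\rho_\ell$.
- From (12) and (13c) for user $\ell$, $\gamma_k\ge R_\ell-p_\ell-j_\ell-\rho_\ell$.

Thus $\gamma_k\ge\phi_k-o(1)$. Substituting into (10)–(12) and letting $n\to\infty$ proves (7). ∎

**Remark 1.** Suppose transmitter $\ell$ uses no local randomness. Then $(w_\ell,y_\ell^n)$ determines $x_\ell^n$, and hence $s^n$. By secrecy and Fano's inequality,
$$nR_k\le\mathbb H(w_k|y_\ell^n,w_\ell)+o(n)\le\mathbb H(y_k^n|s^n)+o(n).$$
So $R_k\le p_k$ even with feedback.

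## V. Converse for the Gaussian channel

**Lemma 3.** *In the Gaussian model, every achievable pair satisfies each inequality in (5) with $O(\omega)$ added to its right side.*

The right sides of (5) are nonnegative and the nonzero coefficients on the left are at least 1. So the lemma gives the converse half of Theorem 2.

*Proof.* Split $z_k=\tilde z_k+\check z_k$ into independent $\mathcal{CN}(0,I/2)$ parts. Set

$$s_k(t)=S_kx(t)+\tilde z_\ell(t),\qquad W_k=\big(w_k,\ \text{local randomness},\ \check z_k^n,\ (z_k')^n\big).$$

Then $y_k=H_{kk}x_k+s_\ell+\check z_k$. The induction and the factorization leading to (9) hold as before, now for densities.

Repeat the proof of Lemma 2 with $\mathrm h$ in place of $\mathbb H$. The error in Lemma 1(6) is affine in $\Gamma$. By the average power constraint, the bounds (10) therefore hold with an error of $O(\omega)$ per channel use. That proof used nonnegativity of entropy in exactly three places, which we now replace.

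First, $\gamma_k\ge\mathrm h(\tilde z_\ell(t))=N_\ell\log(\pi e/2)\ge0$.

Second, the inputs and outputs depend on $\tilde z_k$ only through $z_k$. Condition on the messages, the local randomness and all of $z_1,z_2,z_1',z_2'$. This gives

$$\mathrm h(s^n|y_1^n,y_2^n)\ge\mathrm h(\tilde z_1^n,\tilde z_2^n|z_1^n,z_2^n)=n(N_1+N_2)\log(\pi e/4)\ge0,$$

as needed for (13).

Third, (12) is vacuous if $\sigma_k=0$, so let $\sigma_k>0$. The inputs and $y_\ell^n$ depend on $z_k$ only through $z_k+z_k'$. Condition on this sum, the messages, the local randomness, $z_\ell$ and $z_\ell'$. This gives

$$\mathrm h(y_k^n|y_\ell^n,w_k)\ge\mathrm h\big(z_k^n\,\big|\,(z_k+z_k')^n\big)=nN_k\log\frac{\pi e\,\sigma_k^2}{1+\sigma_k^2}\ge-n\rho_k,$$

which proves (12). The remaining steps are unchanged. ∎

## VI. Achievability

**Lemma 4.** *There is an absolute constant $\kappa$ such that, in both models, $((R_1-\kappa\omega)^+,(R_2-\kappa\omega)^+)\in\mathcal C$ for every $(R_1,R_2)\in\mathcal R$.*

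We build an inner feedback code with residual uncertainty and leakage $O(\omega)$ per channel use. An outer code based on (4) removes both.

### A. Rate splitting

Label the users so that $R_1-p_1\ge R_2-p_2$. Define

$$
\begin{gathered}
\nu_k=\min\{R_k,p_k\},\qquad \mu_k=\min\{R_k-\nu_k,\rho_k\},\qquad \varepsilon_k=R_k-\nu_k-\mu_k,\\
\tau_3=\min\{\varepsilon_1,\ j_1,\ p_2-\nu_2\},\qquad \tau_1=\varepsilon_1-\tau_3,\qquad \tau_2=\varepsilon_2,\qquad \tau=\tau_1+\tau_2 .
\end{gathered}
$$

The rate $\nu_k$ is sent privately, and $\mu_k$ is encrypted with a key drawn from the feedback. The rates $\tau_1,\tau_2$ are exchanged between the transmitters under jamming. The rate $\tau_3$ belongs to user 1 and is protected by jamming in the unused private levels of user 2.

We claim that $\tau_2\tau_3=0$ and

$$
\begin{aligned}
&\nu_1\le p_1,\qquad \nu_2+\tau_3\le p_2, &&\text{(14a)}\\
&\tau_1+\tau_3\le b_1-p_1,\qquad \tau_2\le b_2-p_2, &&\text{(14b)}\\
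&\tau+\tau_3+\mu_1\le c_1,\qquad \tau+\mu_2\le c_2, &&\text{(14c)}\\
&\tau+\mu_1+\mu_2+\tau_k+\tau_3+\nu_k\le a_k. &&\text{(14d)}
\end{aligned}
$$

If $\tau_3>0$, then $R_2<p_2$, so $\tau_2=0$. Inequality (14a) is immediate. If $\varepsilon_k>0$, then $\varepsilon_k=R_k-p_k-\rho_k$, so (14b) follows from (7) and $b_k\ge p_k$.

Put

$$\psi_1=\tau+\tau_3+\mu_1=R_1-\nu_1+\tau_2,\qquad \psi_2=\tau+\mu_2=R_2-\nu_2+\tau_1.$$

The left side of (14d) is $R_k+\psi_\ell$. By (7), both (14c) and (14d) follow once we show $\psi_k\le\phi_k$. There are three cases.

- If $\tau_\ell=0$, then $\psi_k=(R_k-p_k)^+$.
- If $\tau_2>0$, the labeling gives $R_1>p_1$. So $\psi_1=R_1+R_2-p_1-p_2-\rho_2$.
- If $\tau_1>0$, then either $\tau_3=p_2-\nu_2$ or $\tau_3=j_1<p_2-\nu_2$. In the first case $\psi_2=R_1+R_2-p_1-p_2-\rho_1$. In the second, $\nu_2=R_2$ and $\psi_2=R_1-p_1-j_1-\rho_1$.

Each of these values appears in (6), which proves the claim.

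For each of $\nu_k,\mu_k,\tau_1,\tau_2,\tau_3$, a bar denotes the reduced rate, as in $\bar\nu_k=(\nu_k-\Delta)^+$. Put $\bar\tau=\bar\tau_1+\bar\tau_2$. The margin $\Delta$ is a large absolute multiple of $\omega$, chosen last.

### B. Codebooks and beamformers

All codebooks are independent. Their entries are i.i.d. $\mathcal{CN}(0,1/9)$, or uniform on $\mathbb F$. Every codeword symbol is a vector of dimension $M_1+M_2$.

**Lemma 5.** *Let codewords $\xi_i$ be chosen from codebooks of rates $r_i$, with indices independent of the codebooks. Suppose $\sum_iG_i\xi_i(t)+z(t)$ is observed, where $z(t)$ is small and i.i.d. in $t$ but may depend on the codewords. There is a $\delta=O(\omega)$, determined by the bound on $z$, with the following property. If*

$$\sum_{i\in J}r_i\le L\big([G_i]_{i\in J}\big)-\delta\quad\text{for every nonempty }J,$$

*then all indices can be decoded with vanishing error probability.*

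Let $Z_k=K(H_\ell)$ and $T=K([H_2;S_2])$. The products $H_\ell Z_k$, $H_2T$ and $S_2T$ are negligible. Also $L(H_kZ_k)=b_k$ and $L(S_1T)=j_1$.

To *shrink* a matrix means to multiply it by a number in $[0,1]$ in the Gaussian model, or to set some columns to zero in the deterministic model. We obtain $A_1,A_2,E$ by shrinking $Z_1,Z_2,T$, respectively. The bounds on all small terms below hold uniformly in the shrinking. We may therefore fix one $\delta$ for all uses of Lemma 5 in advance. Put

$$
\begin{gathered}
A=[A_1\ A_2],\qquad C=[A_1\ A_2\ E],\qquad \Lambda_1=I,\qquad \Lambda_2=\Lambda(S_1E),\\
\hat S_k=\Lambda_\ell S_k,\qquad S=[S_1;S_2],\qquad \hat S=[\hat S_1;\hat S_2],\qquad \lambda=L(\hat SA),\qquad \lambda_3=L(S_1E).
\end{gathered}
$$

Both $\hat S_1E$ and $\hat S_2E$ are negligible. By Lemma 1(2), for every $G$,

$$L(\hat SG)=L\big([\,SG\ \ [S_1E;0]\,]\big)-\lambda_3. \tag{15}$$

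**Lemma 6.** *If $\Delta$ is a large enough absolute multiple of $\omega$, the shrinking can be chosen as follows. Each of $A_1,A_2,E$ is zero when its rate $\bar\tau_1,\bar\tau_2,\bar\tau_3$ is zero. Each of the inequalities*

$$L(\hat SA_k)\ge\bar\tau_k+\delta,\qquad \lambda\ge\bar\tau_1+\bar\tau_2+\delta,\qquad \lambda_3\ge\bar\tau_3+\delta \tag{16}$$

*holds whenever all the rates in it are positive. Moreover,*

$$\lambda\le\bar\tau+2\delta+2,\qquad \lambda_3\le\bar\tau_3+\delta+1. \tag{17}$$

Lemmas 5 and 6 are proved in Appendices B and C.

### C. The inner code

Use $B+2$ blocks of length $n$, with new codebooks in every block. The joint input is

$$x=u_0+Z_1u_1+Z_2u_2+\sum_{k=1}^2\big(\Pi_kq_k+P_kv_k+\Pi_kC\xi_k\big), \tag{18}$$

where $\xi_k=[\xi_{k1};\xi_{k2};\xi_{k3}]$. Each transmitter sends its own coordinates of $x$. The codeword $v_k$ has rate $\bar\nu_k$, and $\xi_{k1},\xi_{k2},\xi_{k3}$ have rates $\bar\tau_1,\bar\tau_2,\bar\tau_3$. The contents in block $i$ are listed below, with $\hat o_k$ and $\chi_k$ defined after the table.

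| Codeword | Formed by | Content |
|---|---|---|
| $v_1,\xi_{11},\xi_{13}$ | transmitter 1 | new data of user 1 |
| $v_2,\xi_{22}$ | transmitter 2 | new data of user 2 |
| $\xi_{12}$ | transmitter 1 | a uniform jamming index |
| $\xi_{21},\xi_{23}$ | transmitter 2 | uniform jamming indices |
| $q_k$ | transmitter $k$ | a bin index of $\hat o_k$, and $\chi_k$, from block $i-1$ |
| $u_0$ | both | $\hat o_1,\hat o_2,\chi_1,\chi_2$ from block $i-2$ |
| $u_1$ | both | the indices of $\xi_{11},\xi_{13}$ from block $i-2$ |
| $u_2$ | both | the index of $\xi_{22}$ from block $i-2$ |

New data, jamming indices, $\hat o_k$ and $\chi_k$ are generated only in blocks $1,\dots,B$. A codeword with nothing to carry is set to zero and is not decoded.

We first analyze an *ideal system*, in which the transmitters always use the correct indices. In that system the indices in a block are independent of that block's codebooks. The selected codewords are thus independent, with i.i.d. symbols.

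*Observations.* Transmitter $k$ adds local noise $z_k''\sim\mathcal{CN}(0,I)$ to $f_k$. It then subtracts

$$H_k(u_0+Z_1u_1+Z_2u_2+\Pi_kq_k+P_kv_k+C\xi_k).$$

The last term is $C\xi_k$, although only $\Pi_kC\xi_k$ was sent. What remains is $S_\ell q_\ell+o_k$, where

$$o_k=S_\ell C(\xi_\ell-\xi_k)+H_kP_\ell v_\ell+e_k,\qquad e_k=z_k+z_k'+z_k''. \tag{19}$$

Let $\hat o_k$ be $\Lambda_ko_k$ with its real and imaginary parts rounded to integers. If $\bar\tau=0$, or in the last two blocks, set $\hat o_k=0$ and send no description of it. With $\zeta_k=[\xi_{k1};\xi_{k2}]$, in all cases

$$\hat o_k=\hat S_\ell A(\zeta_\ell-\zeta_k)+\text{small},\qquad \hat o_k-\Lambda_ko_k\ \text{is small}. \tag{20}$$

*Ciphertexts.* Let $Q_k=\lfloor2^{\bar\mu_k/(2N_k)}\rfloor$, so that $Q_k\sigma_k\le1$. In each data block user $k$ has $2nN_k$ further data symbols in $\mathbb Z_{Q_k}$. To them it adds, modulo $Q_k$, the integers $\lfloor Q_kf_k\rfloor$, taken in each real coordinate. The result is $\chi_k$, whose rate lies in $[\bar\mu_k-2N_k,\bar\mu_k]$. In the deterministic model there is no ciphertext.

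*Rates of $q_k$ and $u_0$.* The pairs $(\hat o_1(t),\hat o_2(t))$ are i.i.d. within a block. By (20) and Lemma 1(6),

$$\mathbb H(\hat o_1,\hat o_2)\le\lambda+O(\omega),\qquad \mathbb H(\hat o_k|\hat o_\ell)\le\lambda-L(\hat S_kA)+O(\omega).$$

A countable i.i.d. source of finite entropy can be recovered from side information and a random bin index of any rate above its conditional entropy [20]. So it suffices to take

$$\operatorname{rate}(q_k)\le\lambda-L(\hat S_kA)+\bar\mu_k+O(\omega),\qquad \operatorname{rate}(u_0)\le\lambda+\bar\mu_1+\bar\mu_2+O(\omega). \tag{21}$$

### D. Decoding

The $O(\omega)$ terms in this subsection do not depend on $\Delta$.

*At the transmitters.* Transmitter $\ell$ multiplies $S_kq_k+o_\ell$ by $\Lambda(S_kC)$, which makes the term $o_\ell$ small. By Lemmas 1 and 5, it decodes $q_k$ if the rate of $q_k$ is at most $c_k-L(S_kC)-\delta$. We have

$$L(S_1C)=L(\hat S_1A)+\lambda_3,\qquad L(S_2C)\le L(\hat S_2A)+O(\omega).$$

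By (17) and (21), the following conditions suffice for $q_1$ and $q_2$, respectively:

$$\bar\tau+\bar\tau_3+\bar\mu_1+O(\omega)\le c_1,\qquad \bar\tau+\bar\mu_2+O(\omega)\le c_2. \tag{22}$$

If $q_k$ is used, some reduced rate in its condition is positive. That rate is exactly $\Delta$ below its original value. Hence the condition follows from (14c) when $\Delta$ is large enough.

After block $i+1$, both transmitters therefore know $\hat o_1,\hat o_2,\chi_1,\chi_2$ from block $i$. Using (20) and its own $\zeta_k$, transmitter $k$ forms $\hat SA\zeta_\ell+\text{small}$. It decodes $\zeta_\ell$ by (16). Transmitter 2 then removes the known terms from $o_2$, obtains $S_1E\xi_{13}+\text{small}$, and decodes $\xi_{13}$ by (16). Both can now form $u_0,u_1,u_2$ for block $i+2$.

*At the receivers.* Let $C_1=[A_1\ 0\ E]$ and $C_2=[0\ A_2\ 0]$, so that $C_k\xi_k$ depends only on the data of user $k$. The definition of $o_k$ gives

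$$y_k=H_k(u_0+Z_ku_k+P_kv_k)+H_k(\Pi_1q_1+\Pi_2q_2+C_k\xi_k)+o_k+d_k-z_k', \tag{23}$$

where

$$d_k=H_k\big(Z_\ell u_\ell+(C-C_k)\xi_k\big)-z_k''.$$

The vector $d_k$ is small, because $H_kZ_\ell$, $H_kA_\ell$ and $H_2E$ are negligible.

Receiver $k$ decodes backward from block $B+2$. On reaching block $i$, it knows $\hat o_k$ and $C_k\xi_k$ from block $i+2$. It knows $q_1,q_2$ from the codeword $u_0$ of block $i+1$. Where those later blocks do not exist, these quantities are zero. It subtracts the second term of (23), multiplies by $\Lambda_k$, and subtracts $\hat o_k$. This leaves

$$\Lambda_kH_k(u_0+Z_ku_k+P_kv_k)+\text{small}.$$

Multiplication by $\Lambda_2$ lowers $L$ by at most $\lambda_3$. By Lemma 5, (17) and (21), the following conditions suffice:

$$
\begin{aligned}
\bar\tau+\bar\mu_1+\bar\mu_2+\bar\tau_k+\bar\tau_3+\bar\nu_k+O(\omega)&\le a_k &&\text{for sets containing }u_0,\\
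\bar\tau_k+\bar\tau_3+\bar\nu_k+O(\omega)&\le b_k &&\text{for other sets containing }u_k,\\
\bar\nu_1+O(\omega)\le p_1,\qquad \bar\nu_2+\bar\tau_3+O(\omega)&\le p_2 &&\text{for }\{v_1\}\text{ and }\{v_2\}.
\end{aligned}
$$

The term $\bar\tau_3$ is part of the rate of $u_1$ at receiver 1, and is the loss due to $\Lambda_2$ at receiver 2. Each condition that is needed contains a positive reduced rate. So these conditions follow from (14a), (14b) and (14d), just as (22) followed from (14c). We now fix $\Delta=O(\omega)$.

Let $m_k$ denote all the data of user $k$, chosen uniformly, and let $m=(m_1,m_2)$. Let $Y_k$ be the entire output of receiver $k$, and let $\mathcal B$ denote the codebooks and bin maps. Per data block, $m_k$ has rate at least $R_k-4\Delta-O(\omega)$.

Receiver $k$ decodes $\chi_k$ and all its unencrypted data. Each real coordinate of $\lfloor Q_kf_k\rfloor-\lfloor Q_ky_k\rfloor$ is an integer with bounded second moment, since $Q_k\sigma_k\le1$. It therefore has bounded entropy. By Fano's inequality, for large $n$,

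$$\mathbb H(m_k|Y_k,\mathcal B)\le n(B+2)\,O(\omega). \tag{24}$$

### E. Secrecy

Let $D_k(i)$ be the sequence $(o_1,o_2,d_k,z_k')$ in block $i$. Let $D_k$ and $\boldsymbol\chi_\ell$ collect $D_k(i)$ and the ciphertexts of user $\ell$ over all blocks.

We claim that $Y_k$ is a function of $(m_k,D_k,\boldsymbol\chi_\ell,\mathcal B)$. This follows from (23) by induction on the blocks. The codewords $u_0,q_1,q_2$ depend only on earlier observations and ciphertexts, and each earlier $\chi_k$ is determined by $m_k$ and $f_k=y_k+z_k'$. Hence

$$\mathbb I(m_\ell;Y_k|m_k,\mathcal B)\le\mathbb I(m;D_k|\mathcal B)+\mathbb I(m;\boldsymbol\chi_\ell|D_k,\mathcal B). \tag{25}$$

*First term.* Given $(m,\mathcal B)$, the variable $D_k(i)$ depends only on the jamming indices $J(i)$ and the noise of block $i$. The blocks are thus conditionally independent, and the first term is at most $\sum_i\mathbb I(m;D_k(i)|\mathcal B)$.

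Fix a data block and drop $i$. Given $m$, the indices $J$ can be decoded from $(o_1,o_2)$. Indeed, removing $\xi_{11},\xi_{22}$ from (20) leaves

$$\hat SA_1\xi_{21}-\hat SA_2\xi_{12}+\text{small}.$$

By (16) both codewords are decodable. After that, $o_2$ yields $S_1E\xi_{23}+\text{small}$, and $\xi_{23}$ is decodable too.

Given $(m,J,z_k',\mathcal B)$, the differential entropy of $(o_1,o_2,d_k)$ equals that of $(e_\ell,\ z_k+z_k'',\ z_k'')$, which is nonnegative. Consequently,

$$
\begin{aligned}
\mathbb I(m;D_k|\mathcal B)&=\mathbb I(m,J;o_1,o_2,d_k|z_k',\mathcal B)-\mathbb I(J;o_1,o_2,d_k|m,z_k',\mathcal B)\\
&\le\mathrm h(o_1,o_2)+\mathrm h(d_k)-n(\bar\tau+\bar\tau_3)+o(n)\\
&\le n\big(L(SC)-\bar\tau-\bar\tau_3+O(\omega)\big).
\end{aligned}
$$

The last step uses (19) and Lemma 1(6). Since $S_2E$ is negligible, (15) gives $L(SC)\le\lambda+\lambda_3+O(\omega)$. By (17), the block contributes $nO(\omega)$. In the last two blocks $o_1,o_2,d_k$ are small, so the same bound holds there.

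*Second term.* This arises only in the Gaussian model. Fix a data block $i$. Condition on $m$, $\mathcal B$, all jamming indices, the sum $e_\ell$ in block $i$, and all noises other than $z_\ell,z_\ell',z_\ell''$ in block $i$. These variables determine all of $D_k$, the earlier ciphertexts, and the input in block $i$.

Under this conditioning, the real coordinates of $f_\ell$ in block $i$ are independent Gaussians with variance

$$\frac12\cdot\frac{1+\sigma_\ell^2}{2+\sigma_\ell^2}\ge\frac14 .$$

The integer translates of a unimodal density sum to at most one plus its maximum. So the fractional part of each coordinate has density below 2. Each key symbol therefore takes any given value with probability at most $2/Q_\ell$, and each ciphertext symbol has conditional entropy at least $\log Q_\ell-1$. By the chain rule, the second term of (25) is at most $2nBN_\ell$. Altogether,

$$\mathbb I(m_\ell;Y_k|m_k,\mathcal B)\le n(B+2)\,O(\omega). \tag{26}$$

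### F. Secure rates

In the actual system each transmitter uses its decoded indices. It stays silent in any block whose signal would have energy above $nM_k$. In (18), transmitter $k$ sends at most eight independent codewords, each through a matrix with $M_k$ rows and norm at most 1. Its mean power in the ideal system is thus at most $8M_k/9$.

For fixed $B$, the actual and ideal systems therefore coincide except on an event of probability $\epsilon_n\to0$. Conditioning on the indicator of that event shows that the conditional entropies of $m_k$ in the two systems differ by at most $1+\epsilon_n\mathbb H(m_k)=o(n)$. So (24) and (26) hold in the actual system.

Choose $B$ so that the two extra blocks cost at most one unit of rate, and then take $n$ large. The four quantities in (24) and (26) are nonnegative. Hence some realization of $\mathcal B$ makes their sum at most $n(B+2)O(\omega)$.

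Repeated use of this inner code, with fresh local randomness, is a memoryless interference channel with inputs $m_1,m_2$ and outputs $Y_1,Y_2$. Every use meets the power constraints. Applying (4) and dividing by $n(B+2)$ gives the secure rates $(R_k-O(\omega))^+$. This proves Lemma 4. ∎

## VII. Conclusion and discussion

The polygon (5) is the secure feedback capacity region of every two-user linear deterministic interference channel. It is within a constant number of bits per antenna of the Gaussian region whenever the feedback noise is no stronger than the channel noise. In the deterministic model, the weighted bounds of [8] remain valid with feedback. The sum bound of [8], which proves that jamming is unnecessary in the symmetric model for $\alpha\le2/3$, does not.

We have not evaluated the constant $\kappa$. The scheme needs channel knowledge at the transmitters, and it lets each transmitter learn part of the other user's data. Feedback that is much noisier than the channel, including the case of no feedback, is not covered by our characterization.

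## Appendix A: Proof of Lemma 1

In the deterministic model, $L(G|G')=\dim G(\ker G')$, and parts 1–4 are rank identities and inequalities. Part 5 holds because $V$ maps $\ker(G'V)$ into $\ker G'$. Part 6 holds because, given $G'\xi$, the vector $G\xi$ lies in a coset of $G(\ker G')$.

In the Gaussian model, parts 1 and 2 follow from multiplicativity of the determinant and from $\det(I+G^*G)=\det(I+GG^*)$. The matrices claimed to be negligible have norm at most 1. Part 3 follows from monotonicity of the determinant, parts 1 and 2, and $\|K\|,\|\Lambda\|\le1$. Part 4 follows by applying

$$I+(G+G')^*(G+G')\preceq(2+2\|G'\|^2)(I+G^*G)$$

in both directions.

For part 5, let $D=I+(G')^*G'$ and $F=I+(G'V)^*G'V$. Then $V^*DV\preceq\beta F$, that is, $\|D^{1/2}VF^{-1/2}\|^2\le\beta$. This is equivalent to $VF^{-1}V^*\preceq\beta D^{-1}$. Now apply part 1.

For part 6, let $K=K(G')$. Subtract the known quantity $GK^2(G')^*(G'\xi+z')$ from $G\xi+z$. The remainder is

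$$GK\big(K\xi-K(G')^*z'\big)+z .$$

Multiplying it by $\Lambda(GK)$ lowers its differential entropy by $L(GK)=L(G|G')$. The resulting vector has mean squared norm $O(\Gamma)$. Any $v\in\mathbb C^d$ satisfies $\mathrm h(v)\le d\log\pi+\mathbb E\|v\|^2\log e$, which gives the bound. For an integer vector, adding an independent uniform point of the unit cell turns $\mathbb H$ into $\mathrm h$. ∎

## Appendix B: Proof of Lemma 5

In the Gaussian model, choose $\Gamma=O(\omega)$ above $\mathbb E\|z(t)\|^2$. The decoder looks for a unique tuple whose noiseless signal is within squared distance $n\Gamma$ of the observation. The true tuple passes this test with probability tending to 1.

Suppose a second tuple also passes, and let $J$ be the set of positions where it differs from the true one. The squared distance $X$ between the two noiseless signals is then at most $4n\Gamma$. The entries of the codeword differences are i.i.d. $\mathcal{CN}(0,2/9)$. With $G_J=[G_i]_{i\in J}$,

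$$\Pr[X\le4n\Gamma]\le e^{18n\Gamma}\,\mathbb E\,e^{-9X/2}=e^{18n\Gamma}\,2^{-nL(G_J)}.$$

A union bound proves the lemma with $\delta=18\Gamma\log e+1$. In the deterministic model the two signals coincide with probability $|\mathbb F|^{-nL(G_J)}$, so $\delta=1$ suffices. ∎

## Appendix C: Proof of Lemma 6

Let $H=[H_1;H_2]$ and $Z=[Z_1\ Z_2]$. Since $S=\operatorname{diag}(H_{21},H_{12})$, we may take $K(S)=\operatorname{diag}(K(H_{21}),K(H_{12}))$. The off-diagonal blocks of $HK(S)$ are negligible. Hence

$$L(H_k|S)\le p_k+O(\omega),\qquad L(H|S)\le p_1+p_2+O(\omega).$$

The off-diagonal blocks of $HZ$ are negligible too. By Lemma 1(3)–(5),

$$b_1+b_2-O(\omega)\le L(HZ)\le L(SZ)+L(HZ|SZ)\le L(SZ)+p_1+p_2+O(\omega).$$

In the same way, $b_k=L(H_kZ_k)\le L(SZ_k)+p_k+O(\omega)$. With (14b), we obtain

$$L(SZ_1)\ge\tau_1+\tau_3-O(\omega),\qquad L(SZ_2)\ge\tau_2-O(\omega),\qquad L(SZ)\ge\tau_1+\tau_2-O(\omega). \tag{27}$$

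Under shrinking, $L$ varies continuously in the Gaussian model. In the deterministic model it changes by at most 1 per column. Any intermediate target can therefore be met with excess at most 1. We set to zero every matrix whose reduced rate is zero.

If $\bar\tau_3>0$, then $\bar\tau_3+\delta\le\tau_3\le j_1=L(S_1T)$, provided $\Delta\ge\delta$. Choose $E$ with $\lambda_3\in[\bar\tau_3+\delta,\ \bar\tau_3+\delta+1]$.

By (15), $L(\hat SG)\ge L(SG)-\lambda_3$. Also, $\bar\tau_2>0$ implies $\tau_3=0$, and hence $\lambda_3=0$. So (27) gives

$$L(\hat SZ_k)\ge\bar\tau_k+\Delta-O(\omega)\ge\bar\tau_k+\delta$$

whenever $\bar\tau_k>0$ and $\Delta$ is large enough. If both rates are positive, it also gives $L(\hat SZ)\ge\bar\tau+\delta$.

For each $k$ with $\bar\tau_k>0$, shrink $Z_k$ until $L(\hat SA_k)\in[\bar\tau_k+\delta,\ \bar\tau_k+\delta+1]$. Lemma 1(3) gives $\lambda\le\bar\tau+2\delta+2$. If both rates are positive and $\lambda<\bar\tau+\delta$, undo the shrinking gradually until $\lambda\in[\bar\tau+\delta,\ \bar\tau+\delta+1]$. This does not decrease either $L(\hat SA_k)$, so (16) and (17) hold. ∎
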